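# Sun Tzu's Boxes, One at a Time: An Approximation Scheme for Sequential Byzantine Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Byzantine Selection Problem of Constantinescu and Wattenhofer, $n$ boxes advertise positive values, an oblivious adversary empties at most $t$ of them, and a player opens $\ell$ boxes all at once. We ask how to play if the boxes may instead be opened one at a time. Each opening is then evidence about the other boxes, and the problem becomes an imperfect-information game of exponential size. We show that it can still be solved to any fixed accuracy in linear time, given sorted values. For all $t$, $\ell$ and $\varepsilon>0$, we find a randomized strategy whose worst-case expected payoff is at least $1-\varepsilon$ times the sequential optimum, using $O(n)+2^{\mathrm{poly}(1/\varepsilon)}$ arithmetic operations. The strategy opens its boxes in $O(1/\varepsilon^7)$ batches and only needs to learn how many boxes in each batch were empty. In the worst case, $\Omega(1/\varepsilon)$ batches are necessary.

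## 1 Introduction

Sun Tzu's remedy for deception is reconnaissance. A general should probe the enemy, see where he is strong, and only then commit the rest of his forces. Constantinescu and Wattenhofer [1] recently turned deception into a game about boxes with untrustworthy labels, but their player commits everything at once. We let the player probe.

Consider their four boxes, labeled $8,7,5$ and $4$. At most one is empty, and the others contain what they promise. Suppose you may open two. If you must name both in advance, the algorithm of [1] guarantees $1120/131\approx 8.55$ in expectation, which is optimal, and it never touches the box labeled $4$. Now suppose you may look inside your first box before choosing the second. What should you do?

Flip a fair coin. On heads, open the $8$, followed by the $7$ if the $8$ was empty and by the $4$ otherwise. On tails, open the $7$, followed by the $8$ if the $7$ was empty and by the $5$ otherwise. Depending on which box is empty, you expect $9.5$, $10$, $9.5$ or $10$, and you get $12$ if none is. The discarded box has become useful: when your first box is full, the lie may still be out there, and you retreat to a box that is hardly worth emptying. Even this is not the best you can do. A small linear program (LP) shows that the optimum mixes four decision trees and earns $650/67\approx9.70$.

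Such feedback is available in the applications that motivate [1]. A seller with one perishable item per day knows whether yesterday's winner paid. A captain who fields one new player per match knows whether the last one was an impostor. For more than a handful of boxes, however, the LP is far too large to write down.

**The Problem.** Boxes $1,\dots,n$ advertise values $v_1\ge\dots\ge v_n>0$. An adversary who knows our strategy, but not our coins, empties at most $t$ of them before play begins. We open up to $\ell$ boxes in sequence, seeing and keeping their contents. The goal is to maximize the worst-case expected total.

**Our Contribution.** We compute a $(1-\varepsilon)$-optimal strategy from the sorted values with $O(n)+2^{\mathrm{poly}(1/\varepsilon)}$ operations, with no restriction on $t$, $\ell$ or the range of the values. To our knowledge, no polynomial-time approximation scheme was known. We also show that the worst-case number of rounds needed for this accuracy lies between $\Omega(1/\varepsilon)$ and $O(1/\varepsilon^7)$, however large the instance. We do not settle whether the exact optimum is computable in polynomial time.

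## 2 Related Work

The sequential game touches several areas, and we borrow ideas from some of them.

**Byzantine Selection.** The simultaneous problem is solved in linear time in [1]. There, only the probability of opening each box matters. With feedback, these probabilities depend on which boxes are empty, so that reduction is lost. We use the algorithm of [1] as a subroutine, both for the true threshold and for a slightly smaller one.

**Security Games.** Our player can be read as an attacker and the empty boxes as defended targets. Korzhyk, Conitzer and Parr [2] treat simultaneous attacks. Xu et al. [3] let the status of one target leak before a single attack. They show that marginals no longer suffice and that the defender's best-response problem is NP-hard. They also propose independent and maximum-entropy sampling to limit the leak (see also [4]), and the adversary in Section 5 follows this idea. Closest to our model, Nguyen et al. [5] give equilibrium algorithms for sequential attacks and evaluate them experimentally. We know of no polynomial-time guarantee in this line of work for an unbounded number of sequential attacks.

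**Search Games.** Lidbetter [6] minimizes the cost of finding all of several hidden objects, where a product-form hiding distribution is optimal. Hellerstein, Lidbetter and Pirutinsky [7] solve search games through best-response oracles when one player has few pure strategies. In our game both players have exponentially many.

**Stochastic Probing.** For independent outcomes with known distributions, adaptive policies are often compared with non-adaptive ones by following a random path of the decision tree [8]. In that setting, Bhalgat, Goel and Khanna [9] introduced *block-adaptive* policies, and approximation schemes are now known for many problems [10, 11]. We take the idea of blocks from this literature. Its analyses rely on independence, whereas our adversary may correlate the boxes freely.

**Robust Optimization.** Chen, Goerigk and Poss [12] study robust selection in which some uncertain values may be queried first. Their queries form a separate stage. For us, every query is also a selection.

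## 3 Preliminaries

**Setup.** Write $[n]=\{1,\dots,n\}$ and let $1\le t,\ell<n$. The set of empty boxes is $B$, and the other boxes are *honest*. A deterministic strategy is a decision tree $T$ that opens at most $\ell$ distinct boxes and branches on whether each is empty. Trees are defined for all sequences of answers, so the opened set $T(B)$ is defined for every $B\subseteq[n]$. The payoff is $\mathit{pay}(T,B)=\sum_{i\in T(B)\setminus B}v_i$. A tree cannot react to a box before opening it, so
$$i\in T(B)\iff i\in T(B\setminus\{i\}).\tag{1}$$

A *strategy* $\sigma$ is a distribution over trees, and $\mathit{pay}(\sigma,B)$ is its expected payoff. It uses $R$ *rounds* if each of its trees opens at most $R$ batches, each determined by the contents of earlier batches. One-round strategies are called *simultaneous*.

**Problem Definition.** Let
$$\mathit{value}(\sigma)=\min_{|B|\le t}\mathit{pay}(\sigma,B),\qquad A=\max_\sigma \mathit{value}(\sigma).$$
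We allow $|B|<t$ because a byzantine agent may choose to behave honestly. A promise of exactly $t$ empty boxes would give a sequential player extra information, and we do not treat that variant.

Let $N(u)$ be the best value of a simultaneous strategy when the threshold is $u$, and put $N=N(t)$. Then $0<N\le A$. In running times, the values are given sorted, and arithmetic operations, comparisons and uniform random draws have unit cost.

**Tools.** We use two known results.

**Lemma 1** ([1, Section 6]). *For $1\le u<n$, one can compute in $O(n)$ time a vector $p\in[0,1]^n$ with $\sum_ip_i\le\ell$ such that*
$$v_1p_1=\dots=v_{u+1}p_{u+1}\ge\dots\ge v_np_n\quad\text{and}\quad\sum_{i>u}v_ip_i=N(u).$$

Any $p\in[0,1]^n$ whose sum is at most an integer $r$ can be realized in $O(n)$ time as the inclusion probabilities of a random set of at most $r$ boxes. Lay intervals of lengths $p_i$ end to end, and select those hit by a uniformly shifted integer grid.

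**Lemma 2** (Darroch [13]). *If a sum $Y$ of independent Bernoulli variables has integer mean $\mu$, then its law is unimodal with mode $\mu$. In particular, $\mathbb P(Y=\mu)>0$, and $\mathbb P(Y=y)$ is non-increasing for $y\ge\mu$.*

## 4 Results and Technical Overview

Feedback would be useless if the boxes were emptied independently. The adversary cannot quite do this, because it must respect its threshold, but a few spare corruptions let it come close. This gives our first result, proved in Section 5.

**Theorem 3.** *For every integer $0\le k<t$,*
$$A\le\Big(1+\frac1{k+1}\Big)N(t-k).$$
*In particular, $A\le2N$.*

Take $k$ of order $1/\varepsilon$. If $N(t-k)$ is close to $N$, the algorithm of [1] is already nearly optimal. Otherwise a few corruptions matter a great deal, and we can turn this against the adversary. By occasionally playing the simultaneous optimum for threshold $t-k$, we force it to empty all but $\mathrm{poly}(k)$ of the $t-k$ most valuable boxes. It then has only $\mathrm{poly}(k)$ corruptions left for the rest.

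The values may still span arbitrarily many scales, so we treat three kinds of boxes separately. Small boxes can be trusted, since emptying a few of them does little harm. Huge boxes can be replaced by a lottery that pays in expectation but reveals nothing. The remaining boxes fall into $\mathrm{poly}(k)$ classes of nearly equal value, which we open in blocks. This leaves a game whose size depends only on $k$. Section 6 carries out these steps.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ and every instance with sorted values, a strategy of value at least $(1-\varepsilon)A$ can be computed and played in $O(n)+2^{\mathrm{poly}(1/\varepsilon)}$ time. It uses $O(1/\varepsilon^7)$ rounds, and the only feedback it needs is the number of empty boxes in each batch.*

The number of rounds must indeed grow polynomially in $1/\varepsilon$, as we prove in the appendix.

**Theorem 5.** *For every integer $R\ge1$ and every $\delta>0$, there is an instance on which all $R$-round strategies have value at most $\big(1-\frac1{3R}+\delta\big)A$.*

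## 5 The Flat Case

We begin with the instances on which feedback can be ignored.

*Proof of Theorem 3.* Apply the minimax theorem to the simultaneous game with threshold $t-k$. Let $q_i$ be the probability that an optimal adversary empties box $i$. Then $\sum_iq_i\le t-k$ and
$$\sum_{i\in S}v_i(1-q_i)\le N(t-k)\qquad\text{whenever }|S|\le\ell.\tag{2}$$
Raising the $q_i$ preserves (2), so assume $\sum_iq_i=t-k$.

Let $Z$ contain each box $i$ independently with probability $q_i$. By Lemma 2, each of the sizes $t-k,\dots,t$ is at least as likely as size $t+1$. Hence $\mathbb P(|Z|\le t)>0$ and
$$\mathbb P(|Z|\le t+1)\le\Big(1+\frac1{k+1}\Big)\mathbb P(|Z|\le t).\tag{3}$$

Fix a tree $T$. By (1), the event that $i\in T(Z)$ and $|Z\setminus\{i\}|\le t$ is independent of whether $i\in Z$. Therefore
$$\begin{aligned}
\mathbb E\big[\mathit{pay}(T,Z)\,\mathbf 1_{|Z|\le t}\big]
&=\sum_i v_i(1-q_i)\,\mathbb P\big(i\in T(Z),\ |Z\setminus\{i\}|\le t\big)\\
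&\le\mathbb E\Big[\mathbf 1_{|Z|\le t+1}\sum_{i\in T(Z)}v_i(1-q_i)\Big]\\
&\le N(t-k)\,\mathbb P(|Z|\le t+1).
\end{aligned}$$
Averaged over the trees of an optimal strategy, the left side is at least $A\cdot\mathbb P(|Z|\le t)$. Now apply (3). ∎

From here on, fix $k=\max\{128,\lceil8/\varepsilon\rceil\}$. Call an instance *flat* if $t>k$ and $N(t-k)\le(1+1/k)N$, and *steep* otherwise. Lemma 1 lets us tell which in linear time. On a flat instance,
$$N\ge\frac{A}{(1+1/k)^2}\ge(1-\varepsilon)A,$$
so the simultaneous optimum satisfies Theorem 4.

## 6 The Steep Case

Assume now that the instance is steep. We first restrict the adversary, and then simplify the player in two steps.

### 6.1 Plausible Sets

Let $U=[t-k]$ if $t>k$, and $U=\emptyset$ otherwise. Put $D=3k^3$. Call $B$ *plausible* if $|B|\le t$ and $|U\setminus B|\le2k^3$. A plausible set satisfies
$$|B\setminus U|\le k+2k^3\le D.\tag{4}$$

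**Lemma 6.** *There is a simultaneous strategy, the* guard, *that earns more than $2kN$ against every implausible $B$ with $|B|\le t$. It can be computed in $O(n)$ time. Moreover, $v_i>N/k^2$ for all $i\in U$.*

*Proof.* For $t\le k$ there is nothing to prove. Otherwise, take $p$ from Lemma 1 with $u=t-k$, and let $\lambda=v_1p_1$. Against threshold $t$, this strategy guarantees $\sum_{i>t}v_ip_i\ge N(t-k)-k\lambda$, which cannot exceed $N$. Steepness thus gives $\lambda>N/k^2$.

Every $i\in U$ has $v_i\ge v_ip_i=\lambda$. An implausible set leaves more than $2k^3$ of these boxes honest, so $p$ earns more than $2k^3\lambda>2kN$. ∎

Call box $i$ *small* if $v_i\le N/(kD)$, *huge* if $v_i>k^{11}N$, and *medium* otherwise. By Lemma 6, no box of $U$ is small. By (4), a plausible set therefore empties small boxes of total value at most $N/k$.

**Lemma 7.** *Let $B$ be plausible.*

1. *Any set of at most $\ell$ small boxes has total value at most $3N$.*
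2. *At most $2D$ huge boxes are honest.*
3. *Any set of at most $\ell$ boxes contains fewer than $7k^4$ honest medium boxes.*

*Proof.* No simultaneous strategy earns more than $2N$ against all plausible sets, since an even mixture of it with the guard would have value above $N$. We apply this three times.

For the first claim, opening the set earns its total value minus at most $N/k$.

For the second, suppose $D+1$ huge boxes lay outside $U$. By (4), opening a uniformly random one of them would earn more than $k^{11}N/(D+1)>2N$. So at most $D$ huge boxes lie outside $U$, and at most $2k^3$ boxes inside $U$ are honest.

For the third, let $m$ be the smaller of $\ell$ and the number of medium boxes outside $U$. Opening $m$ of these earns at least $(m-D)N/(kD)$, so $m\le D+2kD$. The count in question is at most $2k^3+m\le5k^3+6k^4<7k^4$. ∎

### 6.2 Tapes and Tickets

Divide the range of medium values into intervals of ratio $1+1/k$, and group the medium boxes accordingly. At most one group has boxes both inside and outside $U$; split it in two. Call the resulting $K$ groups *classes*. Since $(1+1/k)^k\ge2$, we have $K\le k\log_2(3k^{15})+2$. As $k\ge128$, this gives $K+2\le k^2$. The *rounded value* of a medium box is the least value in its class.

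Arrange each class on a *tape*, in an independent uniformly random order. Arrange the small boxes on one more tape, in non-increasing order of value.

Huge boxes are opened only through a lottery. Let $W=\sum_{i\text{ huge}}1/v_i$. A *lottery with $r$ tickets* opens at most $r$ huge boxes, including box $i$ with probability $\min\{1,r/(Wv_i)\}$. If $j$ huge boxes are honest, its expected payoff is at least
$$L(r)=j\cdot\min\{k^{11}N,\ r/W\}.$$
If there are no huge boxes, set $L=0$.

A *tape strategy* makes at most $\ell$ moves, each of which opens the next box on some tape or takes one ticket. It ignores the contents of small boxes, and it holds a single lottery at the end. The *score* of a play is the sum of three terms:

- the rounded values of the honest medium boxes opened;
- the advertised values of all small boxes opened, whether empty or not;
- $L(r)$, where $r$ is the number of tickets taken.

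Write $\mathit{score}(\tau,B)$ for the expected score of $\tau$. Any strategy $\tau$ that opens huge boxes only through a final lottery satisfies
$$\mathit{pay}(\tau,B)\ge \mathit{score}(\tau,B)-N/k\qquad\text{for plausible }B.\tag{5}$$

**Lemma 8.** *Some tape strategy has score at least $(1-4/k)A$ against every plausible set.*

*Proof.* Let $\sigma$ be optimal. The tape strategy $\tau_0$ draws $T\sim\sigma$ and serves its requests as follows.

- For a medium box, it opens the next box on that class's tape and reports its status.
- For a small box, it opens the next box on the small tape and reports "honest".
- For a huge box, it takes a ticket and reports "empty".

For $1\le c\le K+1$, let $\tau_c$ open the first $\ell$ boxes of tape $c$, or the whole tape if it is shorter. Let $\tau_*$ take $\ell$ tickets. With $\eta=k^{-3}$, we claim that every plausible $B$ satisfies
$$\mathit{score}(\tau_0,B)+\eta\sum_{c=1}^{K+1}\mathit{score}(\tau_c,B)+\frac1k\,\mathit{score}(\tau_*,B)\ \ge\ \frac{1-\eta}{1+1/k}\,A.\tag{6}$$
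The weights on the left sum to at most $1+2/k$, so normalizing them gives the required mixture.

Fix $B$, and let $j\le2D$ be its number of honest huge boxes. For a set $X$ of huge boxes, let $\rho(X)$ be the run of $T$ in which medium and small requests are answered as above, and a huge box is reported honest exactly when it lies in $X$. Thus $\tau_0$ follows $\rho(\emptyset)$. Let $G(X)$ be the total value of the requested boxes reported honest in $\rho(X)$, with medium boxes counted at their rounded values.

Consider an adversary that leaves all small boxes honest and empties the huge boxes outside $X$. In each class, independently, it empties a uniformly random subset of the same size as $B$ does. Whichever boxes $T$ names, its answers within a class are draws without replacement, exactly as on the tape. So the run of $T$ against this adversary has the same law as $\rho(X)$. If $|X|=j$, the adversary empties at most $|B|\le t$ boxes, and hence
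$$\mathbb E\,G(X)\ge\frac{A}{1+1/k}\qquad\text{for every fixed $X$ of size }j.\tag{7}$$

The part of $G(\emptyset)$ that comes from small boxes is at most what $\tau_0$ scores on the small tape, since that tape is sorted. So if $j=0$, then (7) gives (6). If $j\ge1$ and $\ell/W\ge2kN$, then $\tau_*$ scores at least $2kN\ge kA$, which also gives (6).

It remains to treat $j\ge1$ and $\ell/W<2kN$. Here $L(r)=jr/W$ for all $r\le\ell$. Draw huge boxes $x_1,\dots,x_j$ independently of each other and of everything else, with probabilities $\pi_i=1/(Wv_i)$. Let $X=\{x_1,\dots,x_j\}$. We have $\ell\pi_i<2k^{-10}$, so
$$j^2\ell\max_i\pi_i\le72k^{-4}\le\eta.\tag{8}$$
In particular, the draws are distinct with probability at least $1-\eta$. By (7), $\mathbb E\,G(X)$ is at least the right side of (6).

To bound $\mathbb E\,G(X)$ from above, fix $T$ and the tapes. Let $r$ be the number of huge requests in $\rho(\emptyset)$. The runs $\rho(X)$ and $\rho(\emptyset)$ differ only if one of these $r$ boxes is drawn, which by (8) has probability at most $\eta$. Even then, $\rho(X)$ gains from small and medium boxes at most the total score $M$ of $\tau_1,\dots,\tau_{K+1}$ on these tapes. Its expected gain from such boxes is therefore at most $G(\emptyset)+\eta M$.

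For the huge boxes, let $X_{-a}=\{x_{a'}:a'\ne a\}$. As in (1), box $x_a$ is requested in $\rho(X)$ if and only if it is requested in $\rho(X_{-a})$. The latter run is independent of $x_a$. So the expected gain from huge boxes is at most
$$\sum_{a=1}^j\ \sum_{i\text{ huge}}\pi_iv_i\,\mathbb P\big(i\text{ is requested in }\rho(X_{-a})\big)\ \le\ \frac{j(r+\eta\ell)}W=L(r)+\eta L(\ell).$$
The inequality uses $\pi_iv_i=1/W$ and the fact that $\rho(X_{-a})$ differs from $\rho(\emptyset)$ with probability at most $\eta$.

On these tapes, $\tau_0$ scores at least $G(\emptyset)+L(r)$, and $\tau_*$ scores $L(\ell)$. Averaging over $T$ and the tapes, and using $\eta\le1/k$, proves (6). ∎

### 6.3 Opening in Blocks

Let
$$b=\max\Big\{1,\Big\lfloor\frac{\ell}{7k^7}\Big\rfloor\Big\},\qquad Q=\lfloor\ell/b\rfloor.$$
Then $Q\le14k^7$, and $Q\ge7k^7$ whenever $b>1$. Cut each tape into consecutive *blocks* of $b$ boxes, the last possibly shorter.

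A *plan* is a randomized strategy of at most $Q$ steps, followed by the lottery. Each step either takes $b$ tickets or opens an unopened block among the first $Q+1$ of some tape. The plan observes only the number of empty boxes in each medium block it opens. It opens at most $Qb\le\ell$ boxes in total, and its score is defined as before.

Completing partly used blocks exceeds the budget. We cannot simply stop early to compensate, because the last steps may be the most valuable ones. Instead we skip a few random steps and guess that they would have found nothing.

**Lemma 9.** *Some plan has score at least $(1-5/k)A$ against every plausible set.*

*Proof.* Let $\tau$ be given by Lemma 8. If $b=1$, it is already a plan, so assume $b>1$.

First simulate $\tau$ by a procedure $P$ that may exceed the budget. Whenever $\tau$ enters a new block, $P$ opens the whole block. Whenever $\tau$ needs a ticket and none is spare, $P$ takes $b$ tickets. On learning the number of empty boxes in a medium block, $P$ invents a uniformly random arrangement of them within the block, and answers $\tau$ from that arrangement.

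Given all block counts, the true arrangements are independent and uniform. So the invented tapes have the same pattern distribution as the true ones. The score of a medium block depends only on its count, and hence $P$ scores at least as much as $\tau$ in expectation.

The procedure $P$ makes at most $\ell$ steps, since each is triggered by a move of $\tau$. It also makes at most $Q+K+2$ steps, since it rounds up once per tape and once for the tickets. On each tape it uses at most $\lceil\ell/b\rceil\le Q+1$ blocks.

Now draw an independent uniformly random set $I\subseteq[Q+K+2]$ of size $K+2$. Run $P$, but do not execute the steps whose indices lie in $I$, and report every skipped medium block as entirely empty. At most $Q$ steps are executed, so this is a plan.

Fix a plausible $B$ and all randomness except $I$, and consider the run of $P$ without skipping. Credit each step with the score it contributes, dividing the lottery term equally among the ticket steps. Let $F$ be the set of steps that open a block containing an honest medium box. Picking one such box per step gives at most $\ell$ boxes, so $|F|<7k^4$ by Lemma 7.

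If $I\cap F=\emptyset$, every report about a skipped block is correct, and the plan follows the same run. It then scores at least the credits of the steps outside $I$. For ticket steps, this holds because $L$ is concave and $L(0)=0$. Thus the credit of step $a$ is collected whenever $I$ avoids $F\cup\{a\}$. This fails with probability at most
$$7k^4\cdot\frac{K+2}{Q+K+2}\le\frac{7k^6}{7k^7}=\frac1k.$$
The plan therefore scores at least $(1-1/k)(1-4/k)A\ge(1-5/k)A$. ∎

Finding a good plan amounts to solving a game whose size depends only on $k$. The details are in the appendix.

**Lemma 10.** *In $O(n)+2^{\mathrm{poly}(k)}$ time, one can compute and play a plan with score at least $(1-6/k)A$ against every plausible set.*

*Proof of Theorem 4.* Flat instances were handled in Section 5. On a steep instance, play the guard with probability $1/k$, and the plan of Lemma 10 otherwise.

Against an implausible set of size at most $t$, the guard alone contributes more than $2N\ge A$. Against a plausible set, (5) and $N\le A$ give a payoff of at least
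$$(1-1/k)(1-7/k)A\ge(1-8/k)A\ge(1-\varepsilon)A.$$
The strategy uses at most $Q+1=O(1/\varepsilon^7)$ rounds and observes only counts. ∎

## 7 Conclusion and Future Work

Against an oblivious adversary that empties at most $t$ boxes, sequential Byzantine selection can be solved to any fixed accuracy in linear time from sorted values, with a bounded number of rounds. The reason is a dichotomy: either feedback is nearly worthless, or the adversary can be confined to sets that differ from the $t$ most valuable boxes in only a few places.

Our dependence on $\varepsilon$ is too large for practical use, and we have proved no hardness result. A fully polynomial scheme, or even an exact polynomial-time algorithm, remains possible. It would also be interesting to know whether $O(1/\varepsilon)$ rounds always suffice, and whether the scheme extends to a promise of exactly $t$ empty boxes. Both Theorem 3 and Lemma 8 use the adversary's freedom to leave corruptions unspent.

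## References

1. A. Constantinescu and R. Wattenhofer. Byzantine Game Theory: Sun Tzu's Boxes. arXiv:2502.14812, 2025.
2. D. Korzhyk, V. Conitzer and R. Parr. Security games with multiple attacker resources. IJCAI, 2011.
3. H. Xu, A. X. Jiang, A. Sinha, Z. Rabinovich, S. Dughmi and M. Tambe. Security games with information leakage: modeling and computation. IJCAI, 2015.
4. H. Xu, S. Dughmi, M. Tambe and V. L. Noronha. Mitigating the curse of correlation in security games by entropy maximization. AAMAS, 2018.
5. T. H. Nguyen, A. Yadav, B. Bošanský and Y. Liang. Tackling sequential attacks in security games. GameSec, 2019.
6. T. Lidbetter. Search games with multiple hidden objects. *SIAM Journal on Control and Optimization* 51, 2013.
7. L. Hellerstein, T. Lidbetter and D. Pirutinsky. Solving zero-sum games using best-response oracles with applications to search games. *Operations Research* 67, 2019.
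8. D. Bradac, S. Singla and G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. APPROX/RANDOM, 2019.
9. A. Bhalgat, A. Goel and S. Khanna. Improved approximation results for stochastic knapsack problems. SODA, 2011.
10. H. Fu, J. Li and P. Xu. A PTAS for a class of stochastic dynamic programs. ICALP, 2018.
11. D. Segev and S. Singla. Efficient approximation schemes for stochastic probing and prophet problems. EC, 2021.
12. X. Chen, M. Goerigk and M. Poss. The robust selection problem with information discovery. arXiv:2501.02510, 2025.
13. J. N. Darroch. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 35, 1964.
14. B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior* 14, 1996.

## A Omitted Proofs

*Proof of Lemma 10.* Call a box a *surprise* if it lies in $U$ and is honest, or lies outside $U$ and is empty. Consider $K+2$ groups: the $K$ classes, the huge boxes inside $U$, and the huge boxes outside $U$. The *type* $\theta$ of $B$ lists the number of surprises in each group. The expected score of a plan depends on $B$ only through its type.

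A plausible type has entries at most $D$, so there are at most $(D+1)^{K+2}$ of them. They are easy to list. A vector of non-negative integers is a plausible type exactly when no entry exceeds the size of its group, the entries inside $U$ sum to some $a\le2k^3$, and the other entries sum to at most $t-|U|+a$.

A *history* $h$ is a sequence of at most $Q$ steps, together with the number of surprises seen in each medium block. We list only histories in which these numbers are at most $D$. On seeing a larger number the plan stops, which never happens against a plausible set. The number $\Lambda$ of histories is $2^{\mathrm{poly}(k)}$.

We describe plans in sequence form [14]. There is a variable $y(h,s)\ge0$ for each history $h$ and each available move $s$, including stopping. At the empty history these variables sum to $1$. At a history obtained from $h$ by move $s$ and any observation, they sum to $y(h,s)$. Every plan gives such a vector. Conversely, such a vector is played by choosing $s$ at $h$ with probability proportional to $y(h,s)$. The expected score against type $\theta$ is
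$$\sum_h y(h,\mathrm{stop})\,g_\theta(h),$$
where $g_\theta(h)$ is the score of stopping at $h$, multiplied by the probability that the blocks named in $h$ have the recorded counts.

This probability is a product over the classes. Suppose class $c$ has $n_c$ boxes, and its opened blocks have sizes $b_1,b_2,\dots$ and surprise counts $a_1,a_2,\dots$. Its factor is
$$\binom{n_c}{\theta_c}^{-1}\binom{n_c-\sum_ib_i}{\theta_c-\sum_ia_i}\prod_i\binom{b_i}{a_i}.$$
All lower indices are at most $D$. One pass over the values finds the classes, $W$ and the totals of the small blocks. After that, each $g_\theta(h)$ takes $\mathrm{poly}(k)$ operations.

By Lemma 7, we have $0\le g_\theta(h)\le\big((7k^4+2D)k^{11}+3\big)N$. Round each $g_\theta(h)$ down to a multiple of $N/(k\Lambda)$, by binary search. Since $y\le1$, this lowers each expected score by at most $N/k\le A/k$.

After scaling, maximizing the least rounded score over plausible types is an LP with integer coefficients and total bit length $2^{\mathrm{poly}(k)}$. It can therefore be solved in $2^{\mathrm{poly}(k)}$ time. By Lemma 9, its solution scores at least $(1-6/k)A$. Shuffling the tapes, opening the blocks and holding the lottery take $O(n)$ further time. ∎

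*Proof of Theorem 5.* For $\ell\ge2$, take $\ell$ *valuable* boxes of value $\ell$ and $\ell^3$ boxes of value $1$. Let $t=\ell-1$.

A sequential player can open valuable boxes in random order until one is honest. This always succeeds, after at most $(\ell+1)/2$ openings in expectation. The remaining openings go to uniformly random unit boxes, of which at most $\ell t/\ell^3\le1/2$ are empty in expectation. Hence $A\ge3\ell/2-1$.

Now let the adversary empty all valuable boxes except a uniformly random one, and fix a deterministic $R$-round strategy. Until it finds the honest valuable box, all its answers are predetermined. Let $a_1,\dots,a_R$ be the numbers of valuable boxes it opens in successive rounds along this branch, so that $\sum_ia_i\le\ell$.

The expected gain from valuable boxes is $\sum_ia_i$. The expected number of valuable boxes opened is at least $\sum_ia_i\big(1-\sum_{h<i}a_h/\ell\big)$, and every other opening earns at most $1$. So the expected payoff is at most
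$$\ell+\frac1\ell\sum_{h<i}a_ha_i\ \le\ \ell+\frac\ell2\Big(1-\frac1R\Big)=\frac{3\ell}2\Big(1-\frac1{3R}\Big),$$
where we used $\sum_ia_i^2\ge(\sum_ia_i)^2/R$. By averaging, this also bounds the value of every randomized $R$-round strategy. Taking $\ell$ large enough proves the theorem. ∎
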